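\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Hm}{\mathcal H_m}
\newcommand{\CC}{\mathfrak C}
\newcommand{\cc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{^{\mathsf H}}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
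\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Empirical spectral processes for state space models:\\ sharp conditions on function classes, tails and moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the function-indexed integrated periodogram of an equidistantly sampled L\'evy-driven state space model. For a positive definite spectral density and a finite fourth moment, we show that the functional central limit theorem holds if and only if the index class is pregaussian and its $n$-th Fej\'er means have a $\gamma_1$-functional of order $o(\sqrt n)$ in the supremum norm. We then go below four moments, using weights for which the sample variance of the noise drops out. In an observable model the criterion remains valid if and only if the tail of the noise is $O(x^{-4}\log x)$. Finally, for every $p>2$ we find the weakest bound on the $\mathcal L^2$-covering numbers which guarantees convergence under $p$ moments. For $p\ge4$ their logarithm has to be integrable, whereas for $p<4$ they have to be $O(\eps^{-2p/(4-p)})$. The results are applied to a multiscale Grenander--Rosenblatt statistic.
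\end{abstract}

\noindent\emph{Keywords:} empirical spectral process, functional central limit theorem, generic chaining, heavy tails, MCARMA process, metric entropy, periodogram

\section{Introduction}

Many statistics for stationary time series are integrals of the periodogram against a weight function. Sample autocovariances, the Whittle likelihood and the empirical spectral distribution function are of this type. To analyze an estimator or a test one usually needs a central limit theorem which is uniform over a class of weights. This paper asks for which classes such a theorem is true, and how the answer depends on the tails of the noise.

We work in the setting of \citet{FM}. Given a $d$-dimensional L\'evy process $L$ and matrices $A\in\R^{r\times r}$, $B\in\R^{r\times d}$, $C\in\R^{m\times r}$, let $Y$ be the stationary solution of
\[
dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t .
\]
It is observed at the times $\Delta,\dots,n\Delta$ for a fixed $\Delta>0$. We write $f$ for the spectral density of the sampled process and
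\[
I_n(\omega)=\frac1{2\pi n}\mathsf d_Y(\omega)\mathsf d_Y(\omega)\ad,\qquad \mathsf d_Y(\omega)=\sum_{k=1}^nY_{k\Delta}e^{-ik\omega},
\]
for its periodogram. The empirical spectral process on a class $\G$ of square integrable matrix functions is $(\tr E_n(g))_{g\in\G}$, where
\[
E_n(g)=\sqrt n\int_{-\pi}^\pi g(\omega)\big(I_n(\omega)-f(\omega)\big)\,d\omega .
\]

The known functional limit theorems give sufficient conditions, mostly in terms of the $\mathcal L^2$-covering numbers $\mathcal N(\eps,\G)$. \citet{D88} assumes bounds on the cumulant spectra of all orders and $\int_0^1[\log\mathcal N(\eps,\G)]^2d\eps<\infty$. \citet{DP} use this entropy condition for locally stationary processes. They note that the square can be dropped for Gaussian processes and ask whether Gaussianity is needed (their Remark 2.10). They also conjecture that far fewer moments suffice for smaller classes. \citet{MN} treat univariate linear processes with four moments under a more restrictive entropy condition, and \citet{BDL} treat Sobolev balls for weakly dependent series. Without a fourth moment, \citet{An} studies the standardized spectral distribution function and \citet{CMS} study function classes for stable noise. The closest result to ours is Theorem 3.2 of \citet{FM}. It covers Sobolev balls and weighted indicators of intervals under four moments. For general classes it requires the squared entropy condition and geometrically bounded cumulants of all orders. Its authors point out the difficulty of weakening the assumptions on the class and on the noise together.

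We prove three results. First, under four moments and for positive definite $f$, two deterministic conditions on $\G$ are necessary and sufficient for convergence. Second, we locate the exact point at which this criterion breaks down as the noise becomes heavier. Once the sample variance of the noise is removed, the boundary is the tail $x^{-4}\log x$, which lies strictly beyond the fourth moment. Third, we determine the optimal entropy condition under $p$ moments for each $p>2$. At $p=4$ the admissible covering numbers jump from polynomial to nearly exponential size.

Section \ref{s2} introduces the model and the function spaces. Section \ref{s3} contains the main results, Theorems \ref{main} and \ref{entropy}. Section \ref{s4} gives an application to goodness-of-fit tests. The main results are proved in Section \ref{s5}, and auxiliary statements in the Appendix.

\subsection*{Notation}
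For a matrix $M$ we write $M[a,b]$, $M\ad$ and $\|M\|$ for its entries, adjoint and Frobenius norm. The unit vectors are $e_a$. For $z\in\C^n$, $|z|_q$ is the $\ell^q$-norm, $z_1^*\ge\dots\ge z_n^*$ are the ordered moduli, and $|z|_{2,1}=\sum_jj^{-1/2}z_j^*$. Products such as $xz$ are coordinatewise. The norms $\|g\|_q$ refer to the measure $d\omega/2\pi$ on $[-\pi,\pi]$, the metric of $\|\cdot\|_2$ is $d_2$, and $\widehat g_h=\frac1{2\pi}\int g(\omega)e^{-ih\omega}d\omega$. The number $\mathcal N(\eps,\G)$ counts the closed $d_2$-balls of radius $\eps$ with centers in $\G$ needed to cover $\G$. The positive constants $\CC,\cc$ never depend on $n$, and their values can differ between occurrences.

\section{Preliminaries}\label{s2}

\subsection{State space models}

\begin{assA}
The L\'evy process satisfies $\E L_1=0$ and $\E\|L_1\|^2<\infty$, and $BL_1$ is not almost surely zero. All eigenvalues of $A$ lie in the open left half-plane.
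\end{assA}

The sampled state obeys
\begin{equation}\label{rec}
X_{k\Delta}=e^{A\Delta}X_{(k-1)\Delta}+N_k,\qquad N_k=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL_u ;
\end{equation}
see \citet[Section 2.1]{FM}. The $N_k$ are i.i.d., centered and infinitely divisible, and $\E\|L_1\|^p<\infty$ implies $\E\|N_1\|^p<\infty$. Let $\ell$ be the rank of their covariance matrix. Then $N_k=SZ_k$, where $S\in\R^{r\times\ell}$ is injective and the $Z_k$ are i.i.d., centered and infinitely divisible with covariance $Id_\ell$. With
\[
\Phi(z)=C(Id_r-e^{A\Delta}z)^{-1},\qquad \Psi(\omega)=\Phi(e^{-i\omega})S,
\]
we have $f=\Psi\Psi\ad/2\pi$. The model is called \emph{observable} if $Ce^{A\Delta j}x=0$ for all $j\ge0$ forces $x=0$. The scalar Ornstein--Uhlenbeck process ($m=r=d=1$, $B=C=1$) is observable and has $f>0$.

\subsection{Function spaces}

Since $I_n(-\omega)=I_n(\omega)^\top$, and likewise for $f$, the value $\tr E_n(g)$ depends only on $\frac12(g(\omega)+g(-\omega)^\top)$. Thus nothing is lost by taking the weights from
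\[
\Hm=\{g\in\mathcal L^2([-\pi,\pi],\C^{m\times m}):\ g(-\omega)^\top=g(\omega)\}.
\]
We put
\[
g^\Psi=\Psi\ad g\Psi,\qquad \Hm^0=\{g\in\Hm:\ \widehat{g^\Psi_0}=0\},\qquad \G_\delta=\{g-g':\ g,g'\in\G,\ \|g-g'\|_2\le\delta\}.
\]
For the scalar Ornstein--Uhlenbeck process, $\mathcal H_1^0$ consists of the even $g$ with $\int gf=0$. Such weights arise from sample autocorrelations and from the standardized spectral distribution function. For totally bounded $\G$, let $\mathcal C(\G,\C)$ be the separable Banach space of uniformly $d_2$-continuous functions on $\G$ with the supremum norm.

The Fej\'er means of $g$ define the seminorms
\[
\|g\|_{(n)}=\frac{\|\sigma_ng\|_\infty}{\sqrt n},\qquad \sigma_ng(\omega)=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\widehat g_he^{ih\omega},
\]
with semimetrics $d_{(n)}$. We have $\|g\|_{(n)}\le\sqrt2\|g\|_2$, so approximation by trigonometric polynomials gives $\|g\|_{(n)}\to0$ for each $g\in\mathcal L^2$. The de la Vall\'ee Poussin mean $V_n=2\sigma_{2n}-\sigma_n$ preserves the Fourier coefficients with $|h|\le n$, and
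\begin{equation}\label{VP}
\|V_ng\|_2\le\|g\|_2,\qquad n^{-1/2}\|V_ng\|_\infty\le\|g\|_{(n)}+3\|g\|_{(2n)}.
\end{equation}

For a semimetric space $(T,d)$ and $\alpha\in\{1,2\}$, Talagrand's functional is
\[
\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}\diam A_k(t).
\]
The infimum runs over increasing sequences of partitions $\mathcal A_k$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$. We freely use the following standard properties \citep{T14}. The functionals are monotone in $T$ and $d$, and $\gamma_2\le\gamma_1$. Up to absolute constants they are subadditive in $d$ and, for seminorms, under sums of sets. Also $\gamma_\alpha$ is at most a constant times the integral of the $1/\alpha$-th power of the metric entropy. In particular $\gamma_1(T,d)\le\CC\diam(T)\log|T|$, and $\gamma_1(T,d)\le\CC D\diam(T)$ in a normed space of dimension $D$. If $T$ contains $\nu$ points at mutual distance at least $\eps$, then $\gamma_1(T,d)\ge\cc\,\eps\log\nu$.

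Below, $\eta_1,\eta_2,\dots$ are i.i.d.\ with the Laplace density $e^{-|x|}/2$.

\begin{lemma}\label{fejer}
Let $\G$ be a $d_2$-totally bounded class of matrix functions.
\begin{itemize}
\item[(a)] $\gamma_1(\G,d_{(n)})\to0$ if and only if $\gamma_1(\G_{\delta_n},d_{(n)})\to0$ for every sequence $\delta_n\downarrow0$.
\item[(b)] If $\gamma_1(\G,d_{(n)})\to0$ and the matrix function $\Xi$ has exponentially decaying Fourier coefficients, then $\gamma_1(\Xi\ad\G\,\Xi,d_{(n)})\to0$.
\item[(c)] Put $\omega_j=\pi j/(4n)$. Every bounded class $\F\subseteq\mathcal L^2$ of scalar functions satisfies
\[
\gamma_1(\F,d_{(n)})\le\frac{\CC}{\sqrt n}\,\E\sup_{g\in\F}\Big|\sum_{j=1}^{8n}\eta_j\,\sigma_ng(\omega_j)\Big|
\]
with an absolute constant $\CC$.
\end{itemize}
\end{lemma}

\section{The functional central limit theorem}\label{s3}

\begin{assB}
The class $\G\subseteq\Hm$ is totally bounded. Moreover, $\E\|N_1\|^4<\infty$ or $\G\subseteq\Hm^0$.
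\end{assB}

The two conditions on the class are
\begin{align}
\lim_{\delta\downarrow0}\gamma_2(\G_\delta,d_2)&=0,\tag{G1}\label{G1}\\
\lim_{n\to\infty}\gamma_1(\G,d_{(n)})&=0.\tag{G2}\label{G2}
\end{align}
Neither involves the model. By the majorizing measure theorem, \eqref{G1} says that $\G$ is pregaussian, that is, the isonormal Gaussian process has a uniformly continuous version on $\G$. Condition \eqref{G2} limits the ability of the class to single out large periodogram ordinates. It does not follow from \eqref{G1}; see Section \ref{s4}. The condition on the noise is
\begin{equation}
\P(\|N_1\|>x)=O(x^{-4}\log x),\qquad x\to\infty.\tag{T}\label{T}
\end{equation}
It holds in particular if $\E\|L_1\|^4<\infty$.

\begin{example}\label{ex}
A totally bounded class $\G$ satisfies \eqref{G1} and \eqref{G2} in each of the following cases, as we show in the Appendix.
\begin{itemize}
\item[(a)] $\int_0^1\log\mathcal N(\eps,\G)\,d\eps<\infty$.
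\item[(b)] The real and imaginary parts of the entries of its members form a Donsker class for the uniform distribution on $[-\pi,\pi]$. This includes classes with a finite bracketing integral $\int_0^1\sqrt{\log\mathcal N_{[\,]}(\eps)}\,d\eps$ in $\mathcal L^2$ and Sobolev balls of order $s>1/2$ \citep[Sections 2.5 and 2.13]{vdVW}.
\end{itemize}
\end{example}

Let $W_0,W_1,\dots$ be independent centered Gaussian $\ell\times\ell$ matrices. For $h\ge1$ the entries of $W_h$ are i.i.d.\ standard normal. The entries of $W_0$ have the same covariances as those of $Z_1Z_1^\top$ if $\E\|N_1\|^4<\infty$, and $W_0=0$ otherwise. Define
\[
E(g)=\tr\big(\widehat{g^\Psi_0}W_0\big)+2\sum_{h=1}^\infty\tr\big(\widehat{g^\Psi_h}W_h\big).
\]
The statement under study is
\begin{equation}\label{clt}
(\tr E_n(g))_{g\in\G}\overset{\mathcal D}{\longrightarrow}(E(g))_{g\in\G}\quad\text{in }\mathcal C(\G,\C).
\end{equation}

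\begin{theorem}\label{main}
Let Assumption A hold.
\begin{itemize}
\item[(a)] Assumption B, \eqref{T}, \eqref{G1} and \eqref{G2} imply \eqref{clt}.
\item[(b)] If $f(\omega)$ is positive definite for all $\omega$, then Assumption B and \eqref{clt} imply \eqref{G1} and \eqref{G2}.
\item[(c)] If the model is observable and \eqref{T} fails, then there is a compact class $\G\subseteq\Hm^0$ which satisfies \eqref{G1} and \eqref{G2} but not \eqref{clt}.
\end{itemize}
\end{theorem}

Thus, in an observable model with positive definite $f$, the two conditions describe the subclasses of $\Hm^0$ with property \eqref{clt} exactly when \eqref{T} holds. The next theorem shows how much smaller the classes have to be for heavier tails.

\begin{theorem}\label{entropy}
Let $p>2$ and let $\psi:(0,1]\to[1,\infty)$ be nonincreasing. Consider all models satisfying Assumption A and $\E\|L_1\|^p<\infty$, and all classes with $\mathcal N(\eps,\G)\le\psi(\eps)$ for $0<\eps\le1$.
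\begin{itemize}
\item[(a)] Let $p\ge4$. Then \eqref{clt} holds for all these models and all these classes $\G\subseteq\Hm$ if and only if
\[
\int_0^1\log\psi(\eps)\,d\eps<\infty .
\]
\item[(b)] Let $2<p<4$. Then \eqref{clt} holds for all these models and all these classes $\G\subseteq\Hm^0$ if and only if
\[
\psi(\eps)=O\big(\eps^{-2p/(4-p)}\big),\qquad\eps\downarrow0 .
\]
\end{itemize}
\end{theorem}

The proofs start, as usual, by passing to the white noise. This leads to the Toeplitz forms
\[
T_n(g;x,y)=\frac1{\sqrt n}\sum_{j,k=1}^nx_j^\top\,\widehat g_{k-j}\,y_k .
\]
Under \eqref{T} these forms need not have a fourth moment. The main step, Proposition \ref{bern}, shows that they nevertheless obey the Bernstein inequality of the Gaussian case after division by one random factor. That factor depends neither on $g$ nor on the deviation level, so generic chaining applies. For the converse we use that an infinitely divisible law cannot have lighter tails than all Gaussian laws.

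\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] Theorem \ref{main}(a) contains all three cases of Theorem 3.2 of \citet{FM}. By their Lemma 2.4, their case (B1) falls under Example \ref{ex}(b). Their cases (B2) and (B3) fall under Example \ref{ex}(a). In (B2) the cumulant condition is replaced by a fourth moment and the square of the entropy is removed.
\item[(b)] Without a fourth moment some restriction on $\widehat{g^\Psi_0}$ is unavoidable. In an observable model $\widehat{g^\Psi_0}$ is positive definite for $g=Id_m$. By \eqref{decomp} below and the converse of the central limit theorem, $\tr E_n(Id_m)$ is then tight only if $\E\|N_1\|^4<\infty$.
\item[(c)] The sufficiency statements use only a stable recursion \eqref{rec} with i.i.d.\ noise. They therefore also hold for causal multivariate ARMA processes with i.i.d.\ noise.
\item[(d)] When \eqref{T} fails, we do not characterize the individual classes satisfying \eqref{clt}. Theorem \ref{entropy}(b) is optimal among conditions on covering numbers.
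\end{itemize}
\end{remark}

\section{Goodness-of-fit tests}\label{s4}

A test which is sensitive to narrow spectral peaks is obtained by maximizing the Grenander--Rosenblatt discrepancy over all frequency bands:
\begin{equation}\label{GR}
\sqrt n\sup_{0\le s<t\le\pi}\frac1{w(t-s)}\Big|\int_s^t\tr\big(I_n(\omega)-f(\omega)\big)d\omega\Big|,\qquad w(u)=\sqrt u\,\log^\beta(e\pi/u),
\end{equation}
where $\beta>0$. The underlying class $\G^\beta$ consists of the functions $g_{s,t}(\omega)=Id_m\one_{[s,t]}(|\omega|)/(2w(t-s))$.

\begin{theorem}
Let Assumption A hold, let $\E\|L_1\|^4<\infty$ and let $f$ be positive definite everywhere. Then $\G^\beta$ satisfies \eqref{clt} if and only if $\beta>1$. In that case \eqref{GR} converges in distribution to $\sup_{s<t}|E(g_{s,t})|$.
\end{theorem}

\begin{proof}
The functions with $t-s\le u_\eps:=\exp(-\CC\eps^{-1/\beta})$ have norm at most $\eps/2$. For the others it suffices to round $s,t$ to a grid whose mesh is a fixed power of $\eps u_\eps$. Hence $\log\mathcal N(\eps,\G^\beta)\le\CC\eps^{-1/\beta}$, and Theorem \ref{entropy}(a) applies if $\beta>1$.

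The Fej\'er kernel is at least $\cc n$ on $[-1/n,1/n]$ and at most $\CC/(n\omega^2)$ on $[-\pi,\pi]$. Take $s=1+j/\sqrt n$ for $0\le j\le\sqrt n$ and evaluate the Fej\'er means at these points. For large $n$ the functions $g_{s,s+1/n}$ then have mutual $d_{(n)}$-distances at least $\cc(\log n)^{-\beta}$. So $\gamma_1(\G^\beta,d_{(n)})\ge\cc(\log n)^{1-\beta}$, and Theorem \ref{main}(b) excludes $\beta\le1$.
\end{proof}

The entropy bound gives \eqref{G1} for all $\beta>1/2$. For $1/2<\beta\le1$ the limit process is therefore continuous although \eqref{clt} fails. The squared entropy condition would require $\beta>2$.

\section{Proofs}\label{s5}

\subsection{Reduction to the white noise process}

\subsubsection{Preliminaries}

We use the following known results, whose constants are absolute. The symbols $\epsilon_j,\epsilon_j',\epsilon_{ji},\epsilon'_{ji}$ denote independent random signs, and $\E_\epsilon$ integrates over the signs only. For $H>0$ let
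\[
\K_H=\{x\in\R^n:\ |x|_\infty\le1,\ |x|_2^2\le H\}.
\]
\begin{itemize}
\item[(F1)] \citep{T94,T14} The expected supremum of a centered Gaussian process is comparable to $\gamma_2$ of its index set in the canonical metric. For $T\subseteq\R^n$, $\E\sup_{t\in T}\sum_jt_j\eta_j$ is comparable to $\gamma_2(T,|\cdot|_2)+\gamma_1(T,|\cdot|_\infty)$.
\item[(F2)] \citep[Theorem 3.5]{Di} Let $(R_t)_{t\in T}$ be a separable process with $\P(|R_s-R_t|>\sqrt H\,d(s,t)+H\,d'(s,t))\le2e^{-H}$ for all $H\ge0$. Then $(\E\sup_t|R_t-R_{t_0}|^2)^{1/2}\le\CC(\gamma_2(T,d)+\gamma_1(T,d'))$.
\item[(F3)] \citep[Main Theorem, with the $K$-functional in dual form]{DMS} For a seminorm $\Upsilon$ on $\R^n$,
\[
\P\Big(\Upsilon(\epsilon)>2\E\Upsilon(\epsilon)+6\sup_{x\in\K_{8H}}\Upsilon(x)\Big)\le4e^{-H}.
\]
\item[(F4)] \citep{dlP} Let $Z'$ be an independent copy of the sequence $Z$. Let $h_{jk}$ be Banach space valued kernels with $h_{jk}(x,y)=h_{kj}(y,x)$. The norms $R$ of $\sum_{j\ne k}h_{jk}(Z_j,Z_k)$ and $R'$ of $\sum_{j\ne k}h_{jk}(Z_j,Z_k')$ satisfy $\P(R>t)\le\CC\,\P(\CC R'>t)$ and $\P(R'>t)\le\CC\,\P(\CC R>t)$.
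\item[(F5)] If $R=\|\sum_{j,k}\epsilon_j\epsilon_k'x_{jk}\|$ with $x_{jk}$ in a normed space, then $\P(R\ge\E R/2)\ge\cc$. The same holds with independent standard normal variables in place of the signs. This follows from the Kahane--Khintchine inequality, applied twice, and the Paley--Zygmund inequality.
\end{itemize}

\subsubsection{An equicontinuity criterion}

\begin{lemma}\label{red}
Under Assumptions A and B, \eqref{clt} holds if and only if
\begin{equation}\label{equi}
\sup_{g\in\G_{\delta_n}}|T_n(g^\Psi;Z,Z')|\overset{\P}{\longrightarrow}0\qquad\text{for every sequence }\delta_n\downarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=e^{-i\omega}$ and $\mathsf d_Z=\sum_{k=1}^nZ_kz^k$. Multiplying \eqref{rec} by $z^k$ and summing gives
\[
\mathsf d_Y=\Psi\mathsf d_Z+R_n,\qquad R_n=\Phi(z)e^{A\Delta}z\,(X_0-z^nX_{n\Delta}).
\]
Consequently
\begin{equation}\label{decomp}
\tr E_n(g)=D_n(g^\Psi)+Q_n(g^\Psi)+E_{n,R}(g),
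\end{equation}
where
\begin{gather*}
D_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\big(Z_j^\top\widehat u_0Z_j-\tr\widehat u_0\big),\qquad Q_n(u)=\frac1{\sqrt n}\sum_{j\ne k}Z_j^\top\widehat u_{k-j}Z_k,\\
E_{n,R}(g)=\frac1{2\pi\sqrt n}\int_{-\pi}^\pi\big(R_n\ad g\Psi\mathsf d_Z+\mathsf d_Z\ad\Psi\ad gR_n+R_n\ad gR_n\big)d\omega .
\end{gather*}
Since $\|R_n\|_\infty=O_\P(1)$ and $\|\mathsf d_Z\|_2=O_\P(\sqrt n)$, the linear functional $E_{n,R}$ has norm $O_\P(1)$ on $\Hm$. Now fix $g$. Each of the first two integrals is a sum of a fixed number of products. One factor is a coordinate of $X_0$ or $X_{n\Delta}$. The other is a linear form in $Z_1,\dots,Z_n$, whose variance is at most $\CC\|g\|_2^2$ by Bessel's inequality. So $E_{n,R}(g)=O_\P(n^{-1/2})$. Total boundedness gives $\sup_{g\in\G}|E_{n,R}(g)|=o_\P(1)$.

For $u\in\mathcal H_\ell$, and in particular for $u=g^\Psi$, we have $\widehat u_{-h}=\widehat u_h^\top$. Hence
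\[
Q_n(u)=2\sum_{h=1}^{n-1}\tr\Big(\widehat u_h\frac1{\sqrt n}\sum_{j=1}^{n-h}Z_{j+h}Z_j^\top\Big),\qquad\E|Q_n(u)|^2\le2\|u\|_2^2 .
\]
Truncate the Fourier series and apply the central limit theorem for finitely dependent sequences. This shows that the finite-dimensional distributions in \eqref{clt} converge.

Thus \eqref{clt} is equivalent to asymptotic equicontinuity. By Assumption B, $D_n(g^\Psi)$ is $O_\P(\delta_n)$ uniformly on $\G_{\delta_n}$. So is the diagonal part $n^{-1/2}\sum_jZ_j^\top\widehat{g^\Psi_0}Z_j'$ of $T_n$. The kernels $(x,y)\mapsto x^\top\widehat u_{k-j}y$ have the symmetry required in (F4), and the claim follows.
\end{proof}

\subsection{A Bernstein inequality for the white noise process}

In this subsection $\xi$ and $\xi'$ are independent random vectors in $\R^n$. Each has i.i.d.\ symmetric coordinates, and both satisfy
\begin{equation}\label{tail}
\E|\xi_1|^3\le1,\qquad\P(|\xi_1|>x)\le\kappa\,x^{-4}\log(ex)\quad(x\ge1).
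\end{equation}
Constants depend only on $\kappa$. Objects built from $\xi'$ carry a prime.

\begin{proposition}\label{bern}
For each $n$ there is a random variable $\Lambda\ge1$ with $\E\Lambda^2\le\CC$ such that, for every bounded scalar function $g$ and every $H\ge1$,
\[
\P\Big(|T_n(g;\xi,\xi')|>\Lambda\Big(\sqrt H\,\|g\|_2+\frac H{\sqrt n}\,\|g\|_\infty\Big)\Big)\le24e^{-H}.
\]
\end{proposition}

We separate the largest terms of a sum from a subgaussian remainder, once in each argument of $T_n$. This device is used by \citet{La} for chaoses and by \citet{Me} for multiplier processes. The factor $1/\log M$ in the next lemma is what allows the logarithm in \eqref{T}.

\begin{lemma}\label{trim}
Let $b\in\R^n$, $H>0$ and $M>1$. There are disjoint sets $J_1,J_2\subseteq\{1,\dots,n\}$, determined by the moduli $|\xi_j|$, such that $|\xi_j|\le M$ on $J_2$ and, with probability at least $1-2e^{-H}$,
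\[
|J_1|\le\frac{2H}{\log M},\qquad|J_2|\le3H,\qquad\sum_{j\notin J_1\cup J_2}b_j^2\xi_j^2\le3|b|_2^2 .
\]
\end{lemma}

\begin{proof}
Assume $|b|_2=1$. Split $\{j:Hb_j^2\xi_j^2>1\}$ into the part $J_1$ where $|\xi_j|>M$ and the rest $J_2$. Let $R=\sum_j\min(Hb_j^2\xi_j^2,1)$. As $e^x\le1+2x$ on $[0,1]$, we have $\E e^R\le e^{2H}$. So $R\le3H$ outside an event of probability $e^{-H}$, which gives the last two bounds. Moreover $\P(j\in J_1)\le Hb_j^2\,\E[\xi_1^2\one_{\{|\xi_1|>M\}}]\le Hb_j^2/M$. Hence $\E M^{|J_1|}\le e^H$, and Markov's inequality gives the first bound.
\end{proof}

\subsubsection{Fourier transforms of the large coordinates}

The following covering bound comes from the mistake bound method of \citet{Zh}. A proof of the version needed here is in the Appendix.

\begin{lemma}\label{cover}
For every integer $1\le s\le n$ there is a set $\mathcal V_s\subseteq\C^n$ with $|\mathcal V_s|\le(5en/s)^s$ and the following property. Whenever $\|u\|_{6/5}\le1$, some $v\in\mathcal V_s$ satisfies $\max_{1\le j\le n}|\widehat u_j-v_j|\le4/\sqrt s$.
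\end{lemma}

For $z\in\R^n$ put $\check z(\omega)=\sum_jz_je^{ij\omega}$. The next estimate is in the spirit of the $\Lambda(p)$ theorem of \citet{Bo}. It holds simultaneously for all ways of selecting coordinates of $\xi$.

\begin{lemma}\label{restr}
There is a random variable $U\ge1$, determined by $\xi$, with $\E U^6\le\CC$ and the following property. For all $1\le H\le n$ and all $z=x\xi$ with $x\in\K_H$ one can write $\check z=\phi+\chi$ with
\[
\|\phi\|_2\le U\sqrt H,\qquad\|\chi\|_6\le U\big(|z|_{2,1}+\sqrt H\,(n/H)^{1/6}\big).
\]
\end{lemma}

\begin{proof}
Let $s$ run through the numbers $1,4,16,\dots$ not exceeding $n$. Put
\[
H_s=2s\log(5en/s),\qquad M_s=(5en/s)^{1/12},\qquad\mathcal I(v)=\{j:|v_j|>12/\sqrt s\}\quad(v\in\mathcal V_s).
\]
For $t\in\N$ let $\Omega_t$ be the event that the bounds of Lemma \ref{trim} hold with parameters $(\one_{\mathcal I(v)},tH_s,M_s)$ for all $s$ and all $v\in\mathcal V_s$. Then
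\[
\P(\Omega_t^c)\le2\sum_se^{H_s/2-tH_s}\le2\sum_se^{-ts}\le4e^{-t}.
\]
From now on $t$ is the first index for which $\Omega_t$ occurs. Its sixth moment is bounded, and $U$ will be a constant multiple of $t$.

Let $u\in\mathcal L^2$ with $\|u\|_{6/5}=1$. For each $s$ choose $v\in\mathcal V_s$ by Lemma \ref{cover} and write $\mathcal I_s=\mathcal I(v)$. Then
\[
\mathcal L_s:=\{j:\ 16/\sqrt s<|\widehat u_j|\le32/\sqrt s\}\subseteq\mathcal I_s\subseteq\{j:\ |\widehat u_j|>8/\sqrt s\}.
\]
The second inclusion and Bessel's inequality give $\sum_s|\mathcal I_s|/s\le\|u\|_2^2$. The sets $\mathcal L_s$ are disjoint. Since $|\widehat u_j|\le1$, every index outside their union has $|\widehat u_j|\le32/\sqrt n$. Such indices contribute at most $32|z|_1/\sqrt n\le32|z|_{2,1}$ to $\sum_j|z_j\widehat u_j|$.

The exceptional sets belonging to $\mathcal I_s$ satisfy $|J_1|\le48ts$ and $|J_2|\le3tH_s$. Split $\mathcal L_s$ into its parts outside $J_1\cup J_2$, in $J_1$ and in $J_2$. This gives
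\[
\sum_{j\in\mathcal L_s}|z_j|\le|x\one_{\mathcal L_s}|_2\sqrt{3|\mathcal I_s|}+48t\sum_{j\le s}z_j^*+3tM_s\min\big(H_s,\sqrt{HH_s}\big).
\]
Multiply by $32/\sqrt s$ and sum over $s$. By the Cauchy--Schwarz inequality the first terms sum to at most $\CC\sqrt H\|u\|_2$. Changing the order of summation bounds the second terms by $\CC t|z|_{2,1}$. As $M_sH_s/s\le\CC(n/s)^{1/6}$, the third terms give at most
\[
\CC t\sum_s(n/s)^{1/6}\min(\sqrt s,\sqrt H)\le\CC t\sqrt H\,(n/H)^{1/6}.
\]
By homogeneity, every $u\in\mathcal L^2$ therefore satisfies
\[
\Big|\frac1{2\pi}\int_{-\pi}^\pi u\,\overline{\check z}\,d\omega\Big|\le\CC t\sqrt H\,\|u\|_2+\CC t\big(|z|_{2,1}+\sqrt H\,(n/H)^{1/6}\big)\|u\|_{6/5}.
\]
Extend this functional from the diagonal of $\mathcal L^2\times\mathcal L^{6/5}$ to the whole product by the Hahn--Banach theorem. The two components of the extension give $\phi$ and $\chi$.
\end{proof}

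\subsubsection{Proof of Proposition \ref{bern}}

\emph{Step 1: order statistics.} Let $w_j=((n/j)\log(en/j))^{1/4}$ and $\Theta=\max(1,\max_j\xi_j^*/w_j)$. For $t\ge1$, \eqref{tail} gives $\P(|\xi_1|>tw_j)\le\CC t^{-7/2}j/n$. Hence $\P(\xi_j^*>tw_j)\le\binom nj\P(|\xi_1|>tw_j)^j\le(\CC t^{-7/2})^j$. Summing over $j$ shows that $\E\Theta^3\le\CC$. We also have
\begin{equation}\label{order}
\xi_j^*\le\CC\Theta(n/j)^{1/3},\qquad|\xi|_3\le\CC\Theta n^{1/3},\qquad|\xi|_2\le\CC\Theta n^{1/2}.
\end{equation}
Put $\Lambda_0=U\Theta U'\Theta'$. H\"older's inequality and independence give $\E\Lambda_0^2\le\CC$. We shall take $\Lambda=\CC\Lambda_0$.

Let $\varrho=n/H$. If $\varrho<e^4$, the claim follows from \eqref{order} and $|T_n(g;\xi,\xi')|\le n^{-1/2}\|g\|_\infty|\xi|_2|\xi'|_2$. So let $\varrho\ge e^4$, which implies $42H\le n$. Write $g=g_1+ig_2$ with $g_1(\omega)=\frac12(g(\omega)+\overline{g(-\omega)})$. Both parts have real Fourier coefficients, and their norms do not exceed those of $g$. By homogeneity it suffices to prove
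\begin{equation}\label{goal}
\P\big(|\xi^\top\T\xi'|>\CC\Lambda_0\sqrt H\big)\le12e^{-H}
\end{equation}
for a real matrix $\T=n^{-1/2}(\widehat g_{k-j})_{j,k\le n}$ with $\|g\|_2\le1$ and $\|g\|_\infty\le\varrho^{1/2}$. Note that then $\|g\|_3\le\varrho^{1/6}$.

\medskip\noindent\emph{Step 2: pathwise bounds.} For $z\in\xi\K_{42H}$ let $r(z)=|z|_{2,1}/\sqrt H+\varrho^{1/6}$, and likewise for $z'\in\xi'\K_{42H}$. We have
\[
z^\top\T z'=\frac1{2\pi\sqrt n}\int_{-\pi}^\pi g\,\check z\,\overline{\check z'}\,d\omega,\qquad|\T^\top z|_2\le\frac{\|g\check z\|_2}{\sqrt n},\qquad|\T z'|_2\le\frac{\|g\check z'\|_2}{\sqrt n}.
\]
Insert the decompositions of Lemma \ref{restr} and use H\"older's inequality. In the integral, $g$ is measured in $\mathcal L^\infty$ against $\phi\overline{\phi'}$, in $\mathcal L^3$ against the mixed products, and in $\mathcal L^{3/2}$ against $\chi\overline{\chi'}$. This yields
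\begin{equation}\label{path}
\begin{gathered}
|z^\top\T z'|\le\CC UU'\sqrt H\,\big(1+\varrho^{-1/3}(r(z)+r(z'))+\varrho^{-1/2}r(z)r(z')\big),\\
|\T^\top z|_2\le\CC U\big(1+\varrho^{-1/3}r(z)\big),\qquad|\T z'|_2\le\CC U'\big(1+\varrho^{-1/3}r(z')\big).
\end{gathered}
\end{equation}
For $t\le14H$ define two subsets of $\xi\K_{42H}$:
\[
\mathcal S_1(t)=\{\xi\one_J:\ |J|\le12t/\log\varrho\},\qquad\mathcal S_2(t)=\{\xi\one_J:\ |J|\le3t,\ |\xi\one_J|_\infty\le\varrho^{1/6}\}.
\]
We claim that
\begin{equation}\label{rb}
r(z)\le\CC\Theta\varrho^{1/3}\ \text{on }\xi\K_{42H},\qquad r(z)\le\CC\Theta\varrho^{1/4}\ \text{on }\mathcal S_1(t),\qquad r(z)\le\CC\varrho^{1/6}\ \text{on }\mathcal S_2(t).
\end{equation}
The first bound follows by summation from $(x\xi)^*_{2j-1}\le x_j^*\xi_j^*\le\CC\Theta\min(1,\sqrt{H/j})(n/j)^{1/3}$. The third is immediate. For the second, let $k=\lfloor12t/\log\varrho\rfloor$, which we may assume positive. Then
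\begin{equation}\label{k}
k\log(en/k)=k\log\varrho+k\log(eH/k)\le12t+H .
\end{equation}
So $|z|_{2,1}\le\Theta\sum_{j\le k}j^{-1/2}w_j\le\CC\Theta(nk\log(en/k))^{1/4}\le\CC\Theta(nH)^{1/4}$, as claimed. Inequality \eqref{k} also shows that $|\mathcal S_1'(H)|\le e^{13H}$.

\medskip\noindent\emph{Step 3: trimming $\xi'$.} Fix $b\in\R^n$ and $t\le14H$. Apply Lemma \ref{trim} with parameters $(b,t,\varrho^{1/6})$. Given the moduli, apply Hoeffding's inequality to the sum outside $J_1\cup J_2$. With probability at least $1-4e^{-t}$,
\begin{equation}\label{lin}
|\xi^\top b|\le\sqrt{6t}\,|b|_2+\max_{z\in\mathcal S_1(t)}|z^\top b|+\max_{z\in\mathcal S_2(t)}|z^\top b| .
\end{equation}
Use the analogue for $\xi'$, conditionally on $\xi$, with $b=\T^\top\xi$ and $t=H$. With probability at least $1-4e^{-H}$,
\begin{equation}\label{split}
|\xi^\top\T\xi'|\le\max_{z'\in\mathcal S_1'(H)}|\xi^\top\T z'|+3\Upsilon(\xi),\qquad\Upsilon(z):=\sqrt H\,|\T^\top z|_2+\max_{z'\in\mathcal S_2'(H)}|z^\top\T z'| .
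\end{equation}

\medskip\noindent\emph{Step 4: the maximum in \eqref{split}.} Condition on $\xi'$. Apply \eqref{lin} with $t=14H$ to each of the at most $e^{13H}$ vectors $b=\T z'$, $z'\in\mathcal S_1'(H)$. All vectors that occur satisfy $r(z)\le\CC\Theta\varrho^{1/4}$ and $r(z')\le\CC\Theta'\varrho^{1/4}$. By \eqref{path}, the maximum is at most $\CC\Lambda_0\sqrt H$ with probability at least $1-4e^{-H}$.

\medskip\noindent\emph{Step 5: the seminorm in \eqref{split}.} Condition on $\xi'$ and on the moduli of $\xi$, so that only the signs of $\xi$ remain random. By \eqref{path} and the first and third bounds in \eqref{rb},
\[
\sup_{x\in\K_{8H}}\Upsilon(x\xi)\le\CC\Lambda_0\sqrt H .
\]
Next, $\E_\epsilon|\T^\top\xi|_2\le n^{-1/2}|\xi|_2\le\CC\Theta$. Since $\sum_h\widehat g_h^{\,2}\le1$, the inequalities of Khintchine and Jensen give
\[
\E_\epsilon|\T^\top\xi|_3^3\le\CC n^{-3/2}\sum_k\Big(\sum_j\widehat g_{k-j}^{\,2}\,\xi_j^2\Big)^{3/2}\le\CC n^{-3/2}|\xi|_3^3\le\CC\Theta^3n^{-1/2}.
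\]
Every $z'\in\mathcal S_2'(H)$ has $|z'|_{3/2}\le\varrho^{1/6}(3H)^{2/3}\le3n^{1/6}\sqrt H$. So H\"older's inequality yields $\E_\epsilon\Upsilon(\xi)\le\CC\Theta\sqrt H$. By (F3), $\Upsilon(\xi)\le\CC\Lambda_0\sqrt H$ with probability at least $1-4e^{-H}$. Together with Steps 3 and 4 this proves \eqref{goal}.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Sufficiency}

We verify \eqref{equi}. Expanding in matrix entries and symmetrizing twice gives
\begin{equation}\label{sym}
\E\sup_{g\in\G_\delta}|T_n(g^\Psi;Z,Z')|\le4\sum_{a,b=1}^\ell\E\sup_{g\in\G_\delta}\big|T_n(g^\Psi[a,b];\xi^a,\xi'^b)\big|,
\end{equation}
where $\xi_j^a=\epsilon_jZ_j[a]$ and $\xi_j'^b=\epsilon_j'Z_j'[b]$. By \eqref{T}, fixed multiples of these vectors satisfy \eqref{tail}.

The form $T_n$ does not change if its symbol is replaced by the image under $V_n$. By Proposition \ref{bern} and \eqref{VP}, the linear process $T_n(\,\cdot\,;\xi^a,\xi'^b)/\Lambda$ therefore satisfies the hypothesis of (F2) with $d=\CC d_2$ and $d'=\CC(d_{(n)}+d_{(2n)})$. Enlarging $\CC$ removes the factor $24$ and the restriction $H\ge1$. By the Cauchy--Schwarz inequality and $\E\Lambda^2\le\CC$, the right-hand side of \eqref{sym} is at most
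\[
\CC\big(\gamma_2(\G_\delta,d_2)+\gamma_1(\G^\Psi,d_{(n)})+\gamma_1(\G^\Psi,d_{(2n)})\big),\qquad\G^\Psi:=\Psi\ad\G\,\Psi .
\]
For $\delta=\delta_n\downarrow0$ this tends to zero by \eqref{G1}, \eqref{G2} and Lemma \ref{fejer}(b). Lemma \ref{red} now gives part (a).\hfill$\Box$

\subsubsection{Necessity of the conditions on the class}

The next lemma is proved in the Appendix.

\begin{lemma}\label{id}
Let $\zeta_1,\dots,\zeta_\ell$ be i.i.d.\ infinitely divisible vectors in $\R^\ell$ with a nonsingular covariance matrix. The smallest singular value $s$ of the matrix $(\zeta_1,\dots,\zeta_\ell)$ satisfies $\P(s>t)\ge\cc e^{-\CC t^2}$ for all $t\ge0$.
\end{lemma}

Suppose that \eqref{clt} holds and $f$ is positive definite. The function $\Xi=\Psi\ad(\Psi\Psi\ad)^{-1}$ is rational in $e^{i\omega}$ without poles on the unit circle. So its Fourier coefficients decay exponentially. Since $g=\Xi\ad g^\Psi\Xi$, the norms $\|g\|_2$ and $\|g^\Psi\|_2$ are equivalent.

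The limit in \eqref{clt} is a Gaussian element of $\mathcal C(\G,\C)$, so its expected modulus of continuity tends to zero. Also $\E|E(g)|^2\ge2\|g^\Psi-\widehat{g_0^\Psi}\|_2^2$, and thus $\|g\|_2\le\CC(\E|E(g)|^2)^{1/2}+\CC\|\widehat{g^\Psi_0}\|$. By (F1), applied to real and imaginary parts, $\gamma_2$ of $\G_\delta$ for the first seminorm tends to zero with $\delta$. The second seminorm has finite rank and contributes $O(\delta)$. This proves \eqref{G1}.

For \eqref{G2}, fix $\delta_n\downarrow0$. Let $\widetilde Z$ and $\widetilde Z'$ be independent sequences, each distributed as the difference of two independent copies of $Z$. By \eqref{equi} and bilinearity,
\begin{equation}\label{symm}
\sup_{g\in\G_{\delta_n}}|T_n(g^\Psi;\widetilde Z,\widetilde Z')|\overset{\P}{\longrightarrow}0 .
\end{equation}
As $\widetilde Z_j$ is symmetric and infinitely divisible, we may take $\widetilde Z_j=\sum_{i=1}^\ell\epsilon_{ji}\zeta_{ji}$, where the $\zeta_{ji}$ are i.i.d.\ with the $\ell$-th convolution root of its law. We represent $\widetilde Z'$ in the same way. By (F5), applied conditionally, $\E_\epsilon$ of the supremum in \eqref{symm} also tends to zero in probability.

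Let $s_j$ be the smallest singular value of $(\zeta_{j1},\dots,\zeta_{j\ell})$. Let $G_j$ be standard normal and $\iota_j$ uniform on $\{1,\dots,K\}$, all independent. For a large fixed $K$, Lemma \ref{id} gives
\[
\P\big(K^{-1}|G_j|\one_{\{\iota_j=1\}}>t\big)\le K^{-1}e^{-K^2t^2/2}\le\P(s_j>t),\qquad t\ge0 .
\]
So we can couple the variables, independently over $j$, such that $\theta_j:=K^{-1}|G_j|\one_{\{\iota_j=1\}}\le s_j$. For each $a$ we then have $\theta_je_a=\sum_i\alpha_{ji}\zeta_{ji}$ with $|\alpha_{ji}|\le1$. Do the same for the primed variables. In each argument of $T_n$ use the triangle inequality over $i$ and the contraction principle. This gives
\[
\E_\epsilon\sup_{u\in\F_n}|T_n(u;\epsilon\theta,\epsilon'\theta')|\le\ell^2\,\E_\epsilon\sup_{g\in\G_{\delta_n}}|T_n(g^\Psi;\widetilde Z,\widetilde Z')|,\qquad\F_n:=\{g^\Psi[a,b]:g\in\G_{\delta_n}\}.
\]
Hence the supremum on the left tends to zero in probability. Splitting according to the values of $\iota_j$ and $\iota_k'$ writes $T_n(\,\cdot\,;G,G')$ as a sum of $K^2$ processes, each distributed as $K^2T_n(\,\cdot\,;\epsilon\theta,\epsilon'\theta')$. With (F5) we conclude that
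\begin{equation}\label{gauss}
\E\sup_{u\in\F_n}|T_n(u;G,G')|\longrightarrow0 .
\end{equation}

Let $y,y'\in\C^n$ have independent standard normal real and imaginary parts. By bilinearity, \eqref{gauss} also holds for $T_n(u;\overline y,y')$. Put $v(\omega)=n^{-1/2}(e^{ik\omega})_{k\le n}$, so that $T_n(u;\overline{v(\omega)},v(\omega))=n^{-1/2}\sigma_nu(\omega)$. For any $\tau$ the vectors $v(\tau+2\pi j/n)$, $1\le j\le n$, form an orthonormal basis. The coordinates $y_j,y_j'$ in this basis have the same joint law as the original ones. The variables $\eta_j=\operatorname{Re}(\overline{y_j}y_j')$ are i.i.d.\ Laplace. Changing the sign of one pair $(y_j,y_j')$, or conjugating it, preserves both the law and $\eta$. Therefore
\[
\E\big[T_n(u;\overline y,y')\,\big|\,\eta\big]=\frac1{\sqrt n}\sum_{j=1}^n\eta_j\,\sigma_nu(\tau+2\pi j/n).
\]
Apply Jensen's inequality for the eight shifts $\tau=\omega_1,\dots,\omega_8$ and add the results. Lemma \ref{fejer}(c) gives $\gamma_1(\F_n,d_{(n)})\to0$. This holds for all $a,b$ and all $\delta_n\downarrow0$. By the equivalence of norms and Lemma \ref{fejer}(a), $\gamma_1(\G^\Psi,d_{(n)})\to0$. Lemma \ref{fejer}(b) with the function $\Xi$ yields \eqref{G2}. This proves part (b).\hfill$\Box$

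\subsubsection{Necessity of the tail condition}

Let $\Pi$ be the orthogonal projection of $\Hm$ onto the orthogonal complement of $\Hm^0$. It has finite rank. Put $u_h^{ab}(\omega)=e_ae_b^\top e^{ih\omega}+e_be_a^\top e^{-ih\omega}$. For a positive sequence $c_h\downarrow0$ define the compact class
\[
\G(c)=\{0\}\cup\{g_h^{ab}:\ h\in\N,\ 1\le a,b\le m\}\subseteq\Hm^0,\qquad g_h^{ab}=\tfrac12c_h\big(u_h^{ab}-\Pi u_h^{ab}\big).
\]
Note that $\|g_h^{ab}\|_2\le c_h$.

\begin{lemma}\label{lags}\leavevmode
\begin{itemize}
\item[(a)] If $c_h\sqrt{\log h}\to0$, then $\G(c)$ satisfies \eqref{G1} and \eqref{G2}.
\item[(b)] If the model is observable and $\G(c)$ satisfies \eqref{clt}, then $n\,\P(\|N_1\|>n^{1/4}c_n^{-1/2})\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the Borel--Cantelli lemma, the isonormal process at $g_h^{ab}$ tends to zero almost surely as $h\to\infty$. This gives \eqref{G1}. The functions $c_hu_h^{ab}$ have at most $m^2n$ distinct $n$-th Fej\'er means, and these are uniformly bounded. So they contribute $O(n^{-1/2}\log n)$ to $\gamma_1(\G(c),d_{(n)})$. Their projections lie in a bounded subset of a fixed finite-dimensional space, on which $\|\cdot\|_{(n)}\to0$ uniformly. This gives \eqref{G2}.

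(b) Let $x,y\in\R^\ell$ be unit vectors. By observability the rational functions $\Psi x$ and $\Psi y$ do not vanish identically. So one of the products $\overline{(\Psi x)[a]}\,(\Psi y)[b]$ has a nonzero Fourier coefficient. By compactness there is a $K$, independent of $x$ and $y$, such that this coefficient can be chosen with index $|\nu|\le K$ and modulus at least $1/K$.

For $h=t-\nu$, the $t$-th Fourier coefficient of $x^\top(u_h^{ab}-\Pi u_h^{ab})^\Psi y$ differs from the chosen coefficient by $o(1)$ as $t\to\infty$, uniformly in $x,y$. Here we use that $\|\Pi u_h^{ab}\|_2\to0$, because $u_h^{ab}\to0$ weakly. Put $\delta_n=c_{\lceil n/5\rceil}$. For large $n$ and $n/4\le t\le3n/4$ we obtain
\[
\sup_{g\in\G(c)_{\delta_n}}\big|x^\top\widehat{g_t^\Psi}\,y\big|\ge\cc\,c_n\|x\|\,\|y\|\qquad\text{for all }x,y\in\R^\ell .
\]
Statement \eqref{symm} did not use the positivity of $f$. Insert signs $\epsilon_j,\epsilon_k'$ in front of $\widetilde Z_j,\widetilde Z_k'$ there. By (F5), $\E_\epsilon$ of the supremum tends to zero in probability. It dominates the supremum of each single summand of $T_n$. Hence
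\[
\frac{c_n}{\sqrt n}\,\max_{j\le n/4}\|\widetilde Z_j\|\,\max_{n/2<k\le3n/4}\|\widetilde Z_k'\|\overset{\P}{\longrightarrow}0 .
\]
Keep $\lfloor n/4\rfloor$ terms in each maximum, so that the two maxima are i.i.d. Each is then $o_\P(x_n)$ with $x_n=n^{1/4}c_n^{-1/2}$. Thus $n\,\P(\|\widetilde Z_1\|>\eps x_n)\to0$ for every $\eps>0$. Since $\P(\|Z_1\|>2x)\le2\P(\|\widetilde Z_1\|>x)$ for large $x$, the claim follows.
\end{proof}

Suppose now that \eqref{T} fails. Then there are $y_i\to\infty$ and $\kappa_i\to\infty$ with $\kappa_i\le\log y_i$ and $\P(\|N_1\|>y_i)\ge\kappa_iy_i^{-4}\log y_i$. Put
\[
n_i=\big\lceil y_i^4/(\kappa_i\log y_i)\big\rceil,\qquad\eps_i=\sqrt{n_i}/y_i^2 .
\]
Then $\eps_i^2\log n_i=O(1/\kappa_i)$. Pass to a subsequence along which $n_i$ increases and $\eps_i$ decreases. Set $n_0=0$ and $c_h=\eps_i$ for $n_{i-1}<h\le n_i$. By Lemma \ref{lags}(a), $\G(c)$ satisfies \eqref{G1} and \eqref{G2}. But $n_i^{1/4}c_{n_i}^{-1/2}=y_i$ and $n_i\P(\|N_1\|>y_i)\ge1$. By Lemma \ref{lags}(b), \eqref{clt} fails. This proves part (c).\hfill$\Box$

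\subsection{Proof of Theorem \ref{entropy}}

\subsubsection{At least four moments}

Sufficiency follows from Theorem \ref{main}(a) and Example \ref{ex}(a). Conversely, let $\int_0^1\log\psi=\infty$. Put $k_0=0$, $k_l=\lfloor\log_2\psi(2^{-l})\rfloor$ and $m_l=2^{k_l-k_{l-1}}$ for $l\ge1$. Then $\sum_l2^{-l}\log_2m_l=\frac12\sum_l2^{-l}k_l=\infty$. Split $\N$ into consecutive finite blocks $\mathcal B$ with $\sum_{l\in\mathcal B}2^{-l}\log m_l\ge1$.

For each block choose $n=n_{\mathcal B}$, increasing from block to block, so large that $\{j:1\le j<n/2\}$ contains disjoint sets $J_l$, $l\in\mathcal B$, with $|J_l|=m_l$. For $j\in J_l$ define the even function
\[
b_{l,j}(\omega)=\frac{2^{-l-3}}{\sqrt n}\sum_{|h|<n}\cos(2\pi hj/n)\,e^{ih\omega}.
\]
Then $\|b_{l,j}\|_2\le2^{-l-2}$. The Fej\'er kernel equals $n$ at zero and vanishes at the other Fourier frequencies. So
\[
n^{-1/2}\sigma_nb_{l,j}(2\pi k/n)=2^{-l-4}\one_{\{k=j\}},\qquad1\le k<n/2 .
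\]
Let $\G=\{\sum_{l\ge1}b_{l,j_l}:j_l\in J_l\}\subseteq\mathcal H_1$. Two members with the same $j_1,\dots,j_l$ are at distance at most $2^{-l-1}$. Hence $\mathcal N(\eps,\G)\le2^{k_l}\le\psi(\eps)$ for $2^{-l-1}<\eps\le2^{-l}$ and $l\ge0$.

Vary only the indices in one block. For $n=n_{\mathcal B}$ this gives $\gamma_1(\G,d_{(n)})\ge\gamma_1(T,|\cdot|_\infty)$, where $T=\{\sum_{l\in\mathcal B}2^{-l-4}e_{j_l}:j_l\in J_l\}$. On $T$ the Euclidean distance is at most twice the supremum distance. So (F1) and $\gamma_2\le\gamma_1$ yield
\[
\gamma_1(T,|\cdot|_\infty)\ge\cc\sum_{l\in\mathcal B}2^{-l}\,\E\max_{j\in J_l}\eta_j\ge\cc\sum_{l\in\mathcal B}2^{-l}\log m_l\ge\cc .
\]
Thus \eqref{G2} fails. By Theorem \ref{main}(b), \eqref{clt} fails even for the scalar Gaussian Ornstein--Uhlenbeck process.\hfill$\Box$

\subsubsection{Fewer than four moments}

Let $2<p<4$ and $q=2p/(4-p)$. Then $1/q=2/p-1/2$ and $q>p$.

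\medskip\noindent\emph{Sufficiency.} Let $\xi,\xi'$ be one of the pairs in \eqref{sym}. Their coordinates have variance one and finite $p$-th moments. We claim that there is a sequence $a_n\to0$ such that every set $\F$ of at most $\nu$ scalar functions with $\|u\|_2\le1$ satisfies
\begin{equation}\label{fin}
\E\max_{u\in\F}|T_n(u;\xi,\xi')|\le\CC\log(2\nu)+a_n\,\nu^{1/q}\min(\nu/n,n/\nu)^{\cc}.
\end{equation}

Given the moduli, $T_n(u;\xi,\xi')$ is a Rademacher chaos with variance
\[
v_u^2=\sum_h|\widehat u_h|^2S_h,\qquad S_h=\frac1n\sum_{k-j=h}\xi_j^2\xi_k'^2 .
\]
Write $T_n(u;\xi,\xi')=v_u\chi_u$. Khintchine's inequality, used twice, gives $(\E_\epsilon|\chi_u|^\beta)^{1/\beta}\le\beta$ for $\beta\ge2$. Put $R_u=(v_u^2-1)_+^{1/2}$, so that $v_u\le1+R_u$. Then for every $\beta\ge2$,
\begin{equation}\label{R}
\E\max_{u\in\F}|T_n(u;\xi,\xi')|\le\CC\log(2\nu)+\beta\,\E\Big(\sum_{u\in\F}R_u^\beta\Big)^{1/\beta}.
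\end{equation}

We have $R_u^2\le\sum_h|\widehat u_h|^2(S_h-1)_+$, and each $S_h$ is stochastically smaller than $S_0$. By Jensen's inequality, $\E R_u^p\le\E|S_0-1|^{p/2}$. By \citet{PR}, a sum of $n$ centered i.i.d.\ variables with a finite moment of order $p/2\in(1,2)$ has absolute moment $o(n)$ of that order. Hence $\E R_u^p\le b_n^p\,n^{1-p/2}$, where $b_n\to0$ does not depend on $u$. The Cauchy--Schwarz inequality also gives $R_u\le v_u\le n^{-1/2}|\xi|_4|\xi'|_4\le n^{-1/2}|\xi|_p|\xi'|_p$. Therefore
\[
\E\Big(\sum_uR_u^p\Big)^{1/p}\le b_n\,n^{1/q}(\nu/n)^{1/p},\qquad\E\max_uR_u\le\CC n^{1/q}.
\]
For $\beta\ge p$, H\"older's inequality combines these bounds to
\[
\E\Big(\sum_uR_u^\beta\Big)^{1/\beta}\le\CC\,b_n^{p/\beta}\,n^{1/q}(\nu/n)^{1/\beta}=\CC\,b_n^{p/\beta}\,\nu^{1/q}(\nu/n)^{1/\beta-1/q}.
\]
Use \eqref{R} with $\beta=p$ if $\nu\le n$ and with $\beta=2q$ otherwise. This proves \eqref{fin}.

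We now chain as in \citet{Pi}. Let $\mathcal R_l$ be a $2^{-l}$-net of $\G$ with at most $\nu_l=\CC2^{lq}$ points. Link each point of $\mathcal R_l$ to a nearest point of $\mathcal R_{l-1}$. This gives at most $\nu_l$ links, each of length at most $2^{1-l}$. Fix $l_0\ge1$ and $\delta\le2^{-l_0}$. Approximate two members of $\G$ in an arbitrarily fine net and follow the links down to $\mathcal R_{l_0}$. Up to an arbitrarily small error, each element of $\G_\delta$ is thus a signed sum of at most two links from each level $l>l_0$ and one difference of points of $\mathcal R_{l_0}$ of norm at most $\CC2^{-l_0}$. The error can be ignored, because $T_n$ is continuous in its symbol.

The number of the differences in $\mathcal R_{l_0}$ does not depend on $n$. By \eqref{fin} they contribute $\CC l_02^{-l_0}+o(1)$ to \eqref{sym}. The links contribute at most
\[
\CC\sum_{l>l_0}\big(l2^{-l}+a_n\min(\nu_l/n,n/\nu_l)^{\cc}\big)\le\CC l_02^{-l_0}+\CC a_n .
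\]
Letting first $n$ and then $l_0$ tend to infinity proves \eqref{equi}, and hence \eqref{clt}.

\medskip\noindent\emph{Necessity.} Suppose that $\eps^q\psi(\eps)$ is unbounded. Choose $\eps_i\downarrow0$ such that $n_i=\lfloor\psi(\eps_i)\rfloor-1$ is strictly increasing and $n_i\eps_i^q\ge2^i$. Set $n_0=0$ and $c_h=\eps_i$ for $n_{i-1}<h\le n_i$. For the scalar Ornstein--Uhlenbeck process,
\[
\mathcal N(\eps,\G(c))\le1+|\{h:c_h>\eps\}|\le\psi(\eps).
\]
Put $y_i=n_i^{1/4}\eps_i^{-1/2}$. Then $y_i^p/n_i=(n_i\eps_i^q)^{p/4-1}$ is summable. Let $L$ be the compound Poisson process whose L\'evy measure has mass $1/n_i$ at each of the points $\pm2e^{|A|\Delta}y_i$. It is centered and $\E|L_1|^p<\infty$. With probability at least $\cc/n_i$ it has exactly one jump in $(0,\Delta]$, of size $2e^{|A|\Delta}y_i$. So $n_i\P(|N_1|>y_i)\ge\cc$, and \eqref{clt} fails by Lemma \ref{lags}(b).\hfill$\Box$

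\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{fejer}}

(a) One direction follows from $\G_\delta\subseteq\G-\G$. For the other, every fixed finite set has $\gamma_1(\cdot,d_{(n)})\to0$. So we can let $\delta_n\downarrow0$ so slowly that suitable finite $\delta_n$-nets $\mathcal R_n$ of $\G$ satisfy $\gamma_1(\mathcal R_n,d_{(n)})\to0$. Now use $\G\subseteq\mathcal R_n+\G_{\delta_n}$.

(b) Split $g=V_{2n}g+(g-V_{2n}g)$. Fej\'er means contract the supremum norm, so \eqref{VP} gives $\|\Xi\ad(V_{2n}g)\Xi\|_{(n)}\le\CC(\|g\|_{(2n)}+\|g\|_{(4n)})$. The second part has no Fourier coefficients with $|h|\le2n$. Hence the functions $\sigma_n(\Xi\ad(g-V_{2n}g)\Xi)$, $g\in\G$, have supremum norm $O(e^{-\cc n})$. They lie in a space of dimension $O(n)$, and so they contribute $O(ne^{-\cc n})$ to $\gamma_1$.

(c) Every frequency is within $\pi/(8n)$ of some $\omega_j$ modulo $2\pi$. Bernstein's inequality $\|(\sigma_ng)'\|_\infty\le n\|\sigma_ng\|_\infty$ thus gives $\|\sigma_ng\|_\infty\le2\max_j|\sigma_ng(\omega_j)|$. Apply the Laplace case of (F1) to the real and imaginary parts.\hfill$\Box$

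\subsection{Proof of Example \ref{ex}}

(a) The entropy bound gives $\gamma_1(\G_\delta,d_2)\le\CC\int_0^\delta\log\mathcal N(\eps/4,\G)\,d\eps\to0$. Since $\gamma_2\le\gamma_1$ and $d_{(n)}\le\sqrt2\,d_2$, both conditions follow, the second by Lemma \ref{fejer}(a).

(b) By subadditivity it suffices to treat a totally bounded Donsker class $\F$ of real functions. It is pregaussian, and the isonormal process differs from the Brownian bridge by a term of rank one. This gives \eqref{G1}.

Let $\Omega_1,\Omega_2,\dots$ be i.i.d.\ uniform and independent of $\eta$. For $\delta_n\downarrow0$, asymptotic equicontinuity in mean and the multiplier inequality \citep[Lemmas 2.3.11 and 2.9.1]{vdVW} give
\begin{equation}\label{mult}
\frac1{\sqrt n}\,\E\sup_{g\in\F_{\delta_n}}\Big|\sum_{k=1}^{8n}\eta_k\,g(\Omega_k)\Big|\longrightarrow0 .
\end{equation}
Here the means of the $g$ contribute only $O(\delta_n)$. We take the supremum over a countable dense subset, which suffices for Lemma \ref{fejer}(c).

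We can realize $\Omega_k$ as $\omega_{\iota_k}+\vartheta_k$ modulo $2\pi$. Here $\iota_k$ is uniform on $\{1,\dots,8n\}$, and $\vartheta_k$ is independent with the normalized Fej\'er kernel as density. Indeed, all nontrivial Fourier coefficients of the law of this sum vanish. Integrating out the $\vartheta_k$ replaces $g(\Omega_k)$ by $\sigma_ng(\omega_{\iota_k})$. Given the $\iota_k$, keep one multiplier $\eta_k$ at each occupied grid point and integrate out the others. The sum then has the law of $\sum_j\one_{\{j\text{ occupied}\}}\eta_j\sigma_ng(\omega_j)$. Finally integrate out the indicators, whose common mean is at least $1/2$. By Jensen's inequality none of these steps increases \eqref{mult}. Parts (c) and (a) of Lemma \ref{fejer} now give \eqref{G2}.\hfill$\Box$

\subsection{Proof of Lemma \ref{cover}}

Regard the complex spaces $\mathcal L^{6/5}$ and $\mathcal L^6$ as real spaces with the pairing $\langle u,\phi\rangle=\operatorname{Re}\frac1{2\pi}\int u\overline\phi$. Let $\Gamma(\phi)=\frac12\|\phi\|_6^2$. Differentiating twice and using H\"older's inequality gives
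\[
\Gamma(\phi+\chi)\le\Gamma(\phi)+\langle\nabla\Gamma(\phi),\chi\rangle+\tfrac52\|\chi\|_6^2 .
\]
Let $\mathcal X$ consist of the $4n$ functions $\pm e^{ij\omega}$, $\pm ie^{ij\omega}$, $1\le j\le n$, and let $\eps=\sqrt{5/s}$. Start with $\phi=0$. As long as some $\chi\in\mathcal X$ satisfies $\langle u-\nabla\Gamma(\phi),\chi\rangle>\eps$, replace $\phi$ by $\phi+\eps\chi/5$.

Each step increases $\langle u,\phi\rangle-\Gamma(\phi)$ by more than $\eps^2/10=1/(2s)$. This quantity starts at zero and never exceeds $1/2$. So the procedure stops after at most $s$ steps. At that time the Fourier coefficients $v_1,\dots,v_n$ of $\nabla\Gamma(\phi)$ satisfy $|\widehat u_j-v_j|\le\sqrt2\,\eps\le4/\sqrt s$. The final $\phi$ is determined by a multiset of at most $s$ elements of $\mathcal X$. There are $\binom{4n+s}s\le(5en/s)^s$ such multisets.\hfill$\Box$

\subsection{Proof of Lemma \ref{id}}

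The covariance matrix is nonsingular. So the range of the Gaussian covariance and the support of the L\'evy measure together contain a basis $v_1,\dots,v_\ell$ of $\R^\ell$. Let $s_0$ be the smallest singular value of this basis, and put $\tau=s_0/(4\sqrt\ell)$.

Fix $i$. We can write $\zeta_i=\zeta'+\zeta''$ with independent summands. If $v_i$ lies in the range of the Gaussian covariance, let $\zeta'$ be a nondegenerate Gaussian multiple of $v_i$. Otherwise let $\zeta'$ be the compound Poisson part with jumps in the ball of radius $\tau$ around $v_i$. In both cases $\P(\|\zeta'-kv_i\|\le\tau k)\ge e^{-\CC k^2}$ for large $k\in\N$. In the second case this follows from the probability of exactly $k$ jumps. Also $\P(\|\zeta''\|\le\tau k)\ge1/2$ for large $k$.

By independence, $\|\zeta_i-kv_i\|\le2\tau k$ holds for all $i$ with probability at least $e^{-\CC k^2}$. On this event $s\ge ks_0/2$. This proves the bound for large $t$, and monotonicity gives it for all $t\ge0$.\hfill$\Box$

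\end{document}
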